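# Linear regularity with a prescribed intersection: from bounded to global, and how many sets it takes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Deng showed that a boundedly linearly regular collection of convex sets is linearly regular whenever its intersection is the sum of a cone and a bounded set. We determine all closed convex sets $C\subset\mathbb R^n$ that have this effect on every finite collection with intersection $C$, and we find how the answer depends on the number of sets. If $C$ has empty interior, pairs decide the question. In that case $C$ must lie within bounded distance of its recession cone and be cut out by its tangent cones at a bounded set of points, and these conditions suffice. If $C$ has interior points, the question is decided by collections of $n+1-\max\{2,\dim C^\infty\}$ sets. By the Borsuk–Ulam theorem, this number is optimal whenever $n\ge3$ and $1\le\dim C^\infty\le n-1$. With fewer sets, uniform boundedness can fail: we construct a semialgebraic set in $\mathbb R^4$ such that every pair with this intersection is linearly regular, although no single modulus serves all pairs.

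**Key words.** linear regularity – bounded linear regularity – weak sharp minima – Motzkin decomposition – recession cone – Borsuk–Ulam theorem

## 1. Introduction

The standard characterizations of linear regularity of a collection $\{C_1,\dots,C_N\}$ involve the normal cones or the support functions of the individual sets [1, 3, 6, 8]. Burke and Deng [3] also give two results whose hypotheses at infinity concern only the intersection $C$. In [3, Theorem 3], the polar of the recession cone of $C$ is assumed to have a bounded base. In [3, Theorem 6], bounded linear regularity is shown to imply linear regularity when $C$ is the sum of a closed convex cone and a closed bounded convex set. Such sets are now called Motzkin decomposable [4]. The second result comes from [2, Theorem 6.5]. Related results appear in Ng and Zheng [9] and in the work of Zheng and Ng on recession cores [13].

All of these conditions on $C$ are sufficient ones, and $N$ plays no role in them. We ask which intersections force the passage from bounded to global linear regularity, and whether the answer depends on $N$. Throughout we work in $\mathbb R^n$, whereas the two results from [3] hold in reflexive spaces.

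In Section 3 we characterize the sets $C$ for which boundedly weak sharp minima are always weak sharp minima. This settles our question when $C$ has empty interior. The resulting class is independent of $N\ge2$, and for $n\ge4$ it is strictly larger than the Motzkin decomposable class.

Sets with interior points are treated in Section 4. Here bounded linear regularity is automatic. We show that if some finite collection with intersection $C$ is not linearly regular, then one can find such a collection with at most $n+1-\max\{2,\dim C^\infty\}$ members.

Section 5 shows that the dependence on $N$ is real and has a topological source. For each $1\le N\le n-2$ there is a set $C$ such that any $N$ closed convex sets with intersection $C$ satisfy
$$\operatorname{dist}(y\mid C)=\max_i\operatorname{dist}(y\mid C_i)\qquad\text{for all }y,$$
while some $N+1$ sets with intersection $C$ are not linearly regular. We then give the example in $\mathbb R^4$ in which all pairs are linearly regular without a common modulus. We do not know of earlier work on either phenomenon.

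Section 2 contains the definitions and the results that we quote.

## 2. Basic results and notation

The space $\mathbb R^n$, $n\ge2$, carries the Euclidean norm, with closed unit ball $\mathbb B$. The set $C\subsetneq\mathbb R^n$ is always nonempty, closed and convex. Its polar, recession cone, tangent cones and normal cones are written $C^\circ$, $C^\infty$, $T_C(x)$ and $N_C(x)$. We write $\operatorname{co}$ for the convex hull, and we use the elementary convex analysis of [11] freely.

**Definition 1.** A *representation* of $C$ is a finite collection $\{C_1,\dots,C_N\}$ of closed convex sets, repetitions allowed, with intersection $C$. Its *modulus* is the largest $\alpha\ge0$ such that
$$\alpha\operatorname{dist}(y\mid C)\le\max_{i}\operatorname{dist}(y\mid C_i)\tag{1}$$
for all $y$. The representation is *linearly regular* if its modulus is positive. It is *boundedly linearly regular* if on each bounded set (1) holds for some $\alpha>0$.

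We write $C\in\mathcal G_N$ if every boundedly linearly regular representation of $C$ by $N$ sets is linearly regular. We put $\mathcal G_\infty=\bigcap_N\mathcal G_N$.

Thus $\mathcal G_1$ contains every $C$, and $\mathcal G_1\supset\mathcal G_2\supset\cdots$. By [3, Theorem 6], Motzkin decomposable sets belong to $\mathcal G_\infty$.

Let $f:\mathbb R^n\to[0,+\infty]$ be convex with zero set $C$. Then $C$ is a set of *weak sharp minima* for $f$ if $\alpha\operatorname{dist}(\cdot\mid C)\le f$ for some $\alpha>0$. It is a set of *boundedly weak sharp minima* if an inequality of this form holds on each bounded set.

**Proposition 1.** [1, Corollary 3] *If $\operatorname{int}C\ne\emptyset$, then every representation of $C$ is boundedly linearly regular.*

The next result is the Lusternik–Schnirelmann form of the Borsuk–Ulam theorem.

**Proposition 2.** [7, Theorem 2.1.1] *If the unit sphere of $\mathbb R^m$ is covered by at most $m$ closed sets, then one of them contains a pair of antipodal points.*

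## 3. Weak sharp minima and intersections without interior

**Definition 2.** The set $C$ is *hyperbolic* [5] if $C\subset C^\infty+r\mathbb B$ for some $r>0$. We call $C$ *boundedly supported* if $C=\bigcap_{z\in D}(z+T_C(z))$ for some bounded set $D\subset C$.

Both properties are invariant under translation, so in this section we assume $0\in\operatorname{ri}C$. Put $V=\operatorname{span}C$ and, for $r>0$,
$$g_r(y)=\sup_{z\in C\cap r\mathbb B}\operatorname{dist}(y-z\mid T_C(z))
=\sup\{\langle u,y-z\rangle\mid z\in C\cap r\mathbb B,\ u\in\mathbb B\cap N_C(z)\}.$$
The functions $g_r$ are convex, $1$-Lipschitz and nondecreasing in $r$, and $0\le g_r\le\operatorname{dist}(\cdot\mid C)$. The projection onto $C$ maps $r\mathbb B$ into itself, so
$$g_r(y)=\operatorname{dist}(y\mid C)\qquad\text{for }\|y\|\le r.\tag{2}$$

For $y'\in V$ and $y''\in V^\perp$ we have $g_r(y'+y'')^2=g_r(y')^2+\|y''\|^2$, and the same identity holds for $\operatorname{dist}(\cdot\mid C)$. Hence, for $0<\beta\le1$, the inequality
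$$\beta\operatorname{dist}(\cdot\mid C)\le g_r\tag{3}$$
holds on $\mathbb R^n$ as soon as it holds on $V$.

**Theorem 1.** *The following statements are equivalent.*

1. *Every convex function that has $C$ as a set of boundedly weak sharp minima has $C$ as a set of weak sharp minima.*
2. *Inequality (3) holds for some $r>0$ and $\beta\in(0,1]$.*
3. *The set $C$ is hyperbolic and boundedly supported.*

*Proof.* $2\Rightarrow1$. Suppose that $f$ is convex, vanishes on $C$, and satisfies $\alpha\operatorname{dist}(\cdot\mid C)\le f$ on $(r+1)\mathbb B$. Let $z\in C\cap r\mathbb B$, $u\in\mathbb B\cap N_C(z)$ and $y\in\mathbb R^n$. For small $t>0$,
$$tf(y)\ge f(z+t(y-z))\ge\alpha\operatorname{dist}(z+t(y-z)\mid C)\ge\alpha t\langle u,y-z\rangle .$$
Therefore $f\ge\alpha g_r\ge\alpha\beta\operatorname{dist}(\cdot\mid C)$.

$1\Rightarrow2$. If statement 2 fails, there are points $y^k\in V\setminus C$ with $g_k(y^k)<k^{-1}\operatorname{dist}(y^k\mid C)$ for $k=1,2,\dots$. The function $f=\sup_{j\ge1} g_j/j$ is convex, nonnegative, $1$-Lipschitz, and zero on $C$. It satisfies
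$$f\ge k^{-1}\operatorname{dist}(\cdot\mid C)\ \text{ on }k\mathbb B,\qquad f(y^k)\le k^{-1}\operatorname{dist}(y^k\mid C).\tag{4}$$
The first inequality follows from (2). For the second, use $g_j/j\le g_k$ when $j\le k$, and $g_j/j\le k^{-1}\operatorname{dist}(\cdot\mid C)$ when $j>k$. Thus statement 1 fails.

$2\Rightarrow3$. By (3), the zero set of $g_r$ is $C$, so $C$ is boundedly supported. Let $x\in C$. For $u$ and $z$ as in the definition of $g_r$, we have $\langle u,z\rangle\ge0$ and $\langle u,x\rangle\le\langle u,z\rangle\le r$. Hence $g_r(tx)\le tr$ for $t>0$, and (3) gives $\beta\operatorname{dist}(x\mid t^{-1}C)\le r$. As $t\to\infty$, the closed sets $t^{-1}C$ decrease to $C^\infty$. It follows that $\operatorname{dist}(x\mid C^\infty)\le r/\beta$.

$3\Rightarrow2$. Take $r$ so large that $C\subset C^\infty+r\mathbb B$ and that $D=C\cap r\mathbb B$ works in Definition 2. Take $0<\rho\le r$ with $V\cap\rho\mathbb B\subset C$. Given $y\in V\setminus C$, let $\gamma>1$ be the least positive number with $y\in\gamma C$. Since
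$$\gamma C=C+(\gamma-1)C\subset C+(\gamma-1)r\mathbb B,$$
we have $\operatorname{dist}(y\mid C)\le(\gamma-1)r$.

If $1<\lambda<\gamma$, then $y/\lambda\notin C$. So there are $z\in C\cap r\mathbb B$ and $u\in N_C(z)$ with $\langle u,y/\lambda-z\rangle>0$. After projecting $u$ onto $V$ and normalizing, we may assume $u\in V$ and $\|u\|=1$. Then $\langle u,z\rangle\ge\rho$, and
$$g_r(y)\ge\langle u,y-z\rangle>(\lambda-1)\rho .$$
Letting $\lambda\uparrow\gamma$ gives (3) on $V$ with $\beta=\rho/r$. □

*Remark 1.* The last step adapts Robinson's argument for error bounds under the Slater condition [10], with hyperbolicity in place of boundedness.

**Theorem 2.** *If $\operatorname{int}C=\emptyset$, then the following statements are equivalent.*

1. *$C\in\mathcal G_2$.*
2. *$C\in\mathcal G_\infty$.*
3. *The set $C$ is hyperbolic and boundedly supported.*

*The implication $3\Rightarrow2$ also holds when $C$ has interior points.*

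*Proof.* For $3\Rightarrow2$, apply Theorem 1 to $\max_i\operatorname{dist}(\cdot\mid C_i)$. The implication $2\Rightarrow1$ is trivial.

Suppose that statement 3 fails, and take $f$ and $y^k\in V$ as in (4). We use the correspondence between a function and the pair formed by its epigraph and a hyperplane, due to Ng and Yang [8]. Write $\mathbb R^n=H\times\mathbb R$, where the hyperplane $H$ contains $V$. Put
$$C_1=H\times\{0\},\qquad C_2=\{(y,t)\in H\times\mathbb R\mid t\ge f(y)\}.$$
Then $C_1\cap C_2=C$. Since $f(y)-t\le\sqrt2\operatorname{dist}((y,t)\mid C_2)$, for $\|y\|\le k$ we get
$$\operatorname{dist}((y,t)\mid C)\le|t|+kf(y)\le(k+1)\operatorname{dist}((y,t)\mid C_1)+\sqrt2\,k\operatorname{dist}((y,t)\mid C_2).$$
So the pair is boundedly linearly regular. On the other hand, $(y^k,0)\in C_1$ and
$$\operatorname{dist}((y^k,0)\mid C_2)\le f(y^k)\le k^{-1}\operatorname{dist}(y^k\mid C).$$
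Thus the pair is not linearly regular. □

*Remark 2.* Suppose $C=Q+D$, with $Q$ a closed convex cone and $D\subset r\mathbb B$. If $q\in Q$, $z\in D$ and $u\in N_C(q+z)$, then $\langle u,q\rangle=0$ and $u\in N_C(z)$. Hence $g_r=\operatorname{dist}(\cdot\mid C)$, and we recover [3, Theorem 6] in $\mathbb R^n$.

The converse of that theorem fails even for sets without interior. Consider
$$C'=\Big\{x\in\mathbb R^3\ \Big|\ x_3\ge\sqrt{x_1^2+x_2^2},\ x_1\le1\Big\}.$$
This set is cut out by its tangent cones at $0$ and $(1,0,2)$. It is hyperbolic, since replacing $x_1$ by $\min\{x_1,0\}$ moves each of its points into the recession cone. So $C'\times\{0\}\in\mathcal G_\infty$ in $\mathbb R^n$ for every $n\ge4$. However, the extreme points $(1,t,\sqrt{1+t^2})$ form an unbounded set, so $C'$ is not Motzkin decomposable.

*Remark 3.* Neither property in Definition 2 implies the other. The set $\{x\in\mathbb R^2\mid x_2\ge\sqrt{1+x_1^2}\}$ is hyperbolic but not boundedly supported. The set $\{(y,x)\in\mathbb R\times\mathbb R^2\mid |y|+\|x\|-x_1\le1\}$ is cut out by its tangent cones at $(\pm1,0)$, but it is not hyperbolic.

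## 4. Intersections with interior points

From now on $0\in\operatorname{int}C$. By Proposition 1, $C\in\mathcal G_N$ means that every representation of $C$ by $N$ sets is linearly regular.

Let $K=C^\circ$, a compact convex set, and let $E$ be the closure of the set of extreme points of $K$. For $x\in\operatorname{bdry}C$ put
$$F(x)=\{u\in K\mid\langle u,x\rangle=1\},\qquad \Gamma=\bigcup_{x\in\operatorname{bdry}C}F(x).$$
Each $F(x)$ is a face of $K$ that generates the cone $N_C(x)$. Also $\Gamma\subset\operatorname{bdry}K\setminus\{0\}$.

Polarity matches the closed convex sets $C_i\supset C$ with the compact convex sets $K_i=C_i^\circ$ satisfying $0\in K_i\subset K$. Since $(\bigcap_i C_i)^\circ=\operatorname{co}\bigcup_iK_i$, Minkowski's theorem on extreme points gives
$$\{C_1,\dots,C_N\}\text{ represents }C\iff E\subset K_1\cup\dots\cup K_N.\tag{5}$$

For a compact set $S$ with $E\subset S\subset K$, define
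$$\delta_S(y)=\sup_{s\in S\setminus\{0\}}\frac{(\langle s,y\rangle-1)_+}{\|s\|},\qquad
\alpha(S)=\inf_{y\notin C}\frac{\delta_S(y)}{\operatorname{dist}(y\mid C)}.$$
Thus $\delta_S(y)$ is the supremum of the distances from $y$ to the halfspaces $\{\langle s,\cdot\rangle\le1\}$ with $s\in S$. For $u\in K$, define
$$c_S(u)=\min\Big\{\sum_j\lambda_j\|s_j\|\ \Big|\ u=\sum_j\lambda_js_j,\ s_j\in S,\ \lambda_j>0,\ \sum_j\lambda_j\le1\Big\}.$$
The minimum is attained because $W=\operatorname{co}\{(s,\|s\|)\mid s\in S\cup\{0\}\}$ is compact. Note that
$$\|u\|\le c_S(u)\le\max_{s\in K}\|s\|.\tag{6}$$

The next lemma is a polar form of the known dual descriptions of linear regularity; compare [3, Theorem 2] and [6, 8].

**Lemma 1.** *The modulus of a representation $\{C_1,\dots,C_N\}$ equals $\alpha(K_1\cup\dots\cup K_N)$. For every compact $S$ with $E\subset S\subset K$,*
$$\alpha(S)=\inf_{u\in\Gamma}\frac{\|u\|}{c_S(u)}=\inf_{u\in K\setminus\{0\}}\frac{\|u\|}{c_S(u)}.$$

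*Proof.* Let $y\notin C$, and let $x$ be its projection onto $C$. A positive multiple $u$ of $y-x$ lies in $F(x)$, and
$$\operatorname{dist}(y\mid C)=(\langle u,y\rangle-1)/\|u\|.\tag{7}$$
Thus $\operatorname{dist}(\cdot\mid C)=\delta_K$. In the same way $\operatorname{dist}(\cdot\mid C_i)=\delta_{K_i}$, with an empty supremum read as $0$. This proves the first assertion.

For a decomposition of $u$ attaining $c_S(u)$,
$$\langle u,y\rangle-1\le\sum_j\lambda_j(\langle s_j,y\rangle-1)\le c_S(u)\,\delta_S(y).$$
Together with (7), this gives $\alpha(S)\ge\inf_{u\in\Gamma}\|u\|/c_S(u)$.

Conversely, let $u\in K\setminus\{0\}$ and $0<b<c_S(u)$. Strongly separate $W$ from the half-line $\{u\}\times(-\infty,b]$. We obtain $y\in\mathbb R^n$, $\theta\ge0$ and $\tau\in\mathbb R$ with
$$\langle s,y\rangle-\theta\|s\|<\tau<\langle u,y\rangle-\theta b\qquad\text{for all }s\in S\cup\{0\}.$$
Taking $s=0$ shows $\tau>0$, so we may scale to $\tau=1$. Then $\delta_S(y)\le\theta$, while $\operatorname{dist}(y\mid C)>\theta b/\|u\|$. Hence $\alpha(S)\le\|u\|/b$. Now let $b\uparrow c_S(u)$. □

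**Theorem 3.** *Let $0\in\operatorname{int}C$, and set*
$$\nu=n+1-\max\{2,\dim C^\infty\}.$$
*The following statements are equivalent.*

1. *Every representation of $C$ by $\nu$ sets is linearly regular.*
2. *Every representation of $C$ is linearly regular.*
3. *$\alpha(E)>0$.*

*When they hold, every representation has modulus at least $\alpha(E)$.*

*Proof.* The last assertion and $3\Rightarrow2$ follow from (5) and Lemma 1. The implication $2\Rightarrow1$ is trivial.

Suppose $\alpha(E)=0$. By Lemma 1, there are $x^k\in\operatorname{bdry}C$ and $u^k\in F(x^k)$ with
$$\|u^k\|/c_E(u^k)\to0.\tag{8}$$
By (6), $u^k\to0$. Since $\langle u^k,x^k\rangle=1$, we get $\|x^k\|\to\infty$. In particular, $d=\dim C^\infty\ge1$.

Pass to a subsequence along which the cones $N_C(x^k)$ converge in the Painlevé–Kuratowski sense [12, Theorem 4.18]. The limit $\mathcal N$ is a closed convex cone. Let $L=\mathcal N\cap(-\mathcal N)$ and $m=\dim L$. Let $w_0,\dots,w_m$ be the vertices of a regular simplex in $L$ centered at the origin, with $w_0=0$ if $m=0$.

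We first construct a representation by $m+1$ sets that is not linearly regular. The closed convex cones
$$U_i=\{v\in\mathbb R^n\mid\langle v,w_i\rangle\ge\langle v,w_j\rangle\text{ for all }j\},\qquad i=0,\dots,m,$$
cover $\mathbb R^n$, and $U_i\cap(-U_i)=L^\perp$. Hence each cone $\mathcal N\cap U_i$ is pointed. So there are vectors $p_i$ with $\langle p_i,v\rangle\ge2\|v\|$ on $\mathcal N\cap U_i$. Compactness of the unit sphere then gives, for all large $k$,
$$\langle p_i,v\rangle\ge\|v\|\qquad\text{for all }v\in N_C(x^k)\cap U_i.\tag{9}$$

Put $K_i=\operatorname{co}(\{0\}\cup(E\cap U_i))$, $S=\bigcup_iK_i$ and $M=\max_i\|p_i\|$. By (5), the polars of $K_0,\dots,K_m$ represent $C$.

Take a decomposition $u^k=\sum_j\lambda_js_j$ attaining $c_S(u^k)$. Since $\langle\cdot,x^k\rangle\le1$ on $K$, with equality at $u^k$, every $s_j$ lies in $F(x^k)$. If $s_j\in K_i$, write $s_j=\sum_l\mu_le_l$ with $e_l\in E\cap U_i$, $\mu_l>0$ and $\sum_l\mu_l\le1$. For the same reason, every $e_l$ lies in $F(x^k)\subset N_C(x^k)$. By (9),
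$$\sum_l\mu_l\|e_l\|\le\langle p_i,s_j\rangle\le M\|s_j\|.$$
Consequently $c_E(u^k)\le Mc_S(u^k)$ for large $k$. Now (8) and Lemma 1 give $\alpha(S)=0$.

It remains to show that $m+1\le\nu$. All normal cones of $C$ lie in $(C^\infty)^\circ$, so $L\subset(C^\infty)^\perp$ and $m\le n-d$. This suffices when $d\ge2$.

Suppose that $d=1$ and $m=n-1$. Then $L=e^\perp$ for a unit vector $e\in C^\infty$. Choose $v_j^k\in N_C(x^k)$ with $v_j^k\to w_j$. For large $k$, the projections of $v_0^k,\dots,v_m^k$ onto $L$ are the vertices of a simplex with the origin in its relative interior. Hence
$$\sum_j\theta_jv_j^k=\tau e$$
for some $\theta_j>0$ and some real $\tau$, all depending on $k$.

If $\tau=0$, then $N_C(x^k)$ contains a line, which is impossible because $C$ has interior points. Also $\tau e\in(C^\infty)^\circ$, so $\tau<0$. Therefore $x^k$ minimizes $\langle e,\cdot\rangle$ over $C$. The set of these minimizers has recession cone $C^\infty\cap e^\perp=\{0\}$, so it is bounded. This contradicts $\|x^k\|\to\infty$. Thus $m\le n-2$ when $d=1$. □

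*Remark 4.* If $\dim C^\infty=n$, then $\nu=1$ and statement 1 is trivially true. This recovers [3, Theorem 3] in $\mathbb R^n$. The same reasoning applies to every $C\subset\mathbb R^2$ with interior points. If $n=3$ or $\dim C^\infty=n-1$, then pairs decide the question.

*Remark 5.* The number $\alpha(E)$ is exactly the infimum of the moduli of all representations. To see this, fix $0<\epsilon<1$ and cover $\mathbb R^n$ by finitely many cones $U_i=\{v\mid\langle v,w_i\rangle\ge(1-\epsilon)\|v\|\}$ with $\|w_i\|=1$. The estimate in the proof then gives $(1-\epsilon)c_E\le c_S$, and so $\alpha(S)\le\alpha(E)/(1-\epsilon)$.

## 5. Representations by few sets

By (5), a representation amounts to a covering of $E$ by convex subsets of $K$. When there are few sets, they may be forced to cover all of $\Gamma$.

**Lemma 2.** *Suppose that each face $F(x)$, $x\in\operatorname{bdry}C$, is a point or a Euclidean ball of dimension at least $N$. Then every representation of $C$ by $N$ sets satisfies*
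$$\operatorname{dist}(y\mid C)=\max_i\operatorname{dist}(y\mid C_i)\qquad\text{for all }y\in\mathbb R^n.\tag{10}$$

*Proof.* By (7), it suffices to show that every $u\in F(x)$ lies in some $K_i$. Extreme points of $F(x)$ are extreme in $K$, so (5) takes care of them.

Otherwise $u$ lies in the relative interior of a ball $F(x)$ of dimension $m\ge N$. The relative boundary of this ball is covered by $K_1,\dots,K_N$. Radial projection from $u$ identifies this boundary with the unit sphere of $\mathbb R^m$, and antipodal points correspond to the ends of chords through $u$. By Proposition 2, some $K_i$ contains both ends of such a chord. By convexity, it contains $u$. □

*Remark 6.* Lemma 2 applies to a translate of the second-order cone in $\mathbb R^n$, with $N=n-1$. So if that cone is the intersection of fewer than $n$ closed convex sets, the projection of any point onto a farthest one of these sets is its projection onto the cone.

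We now show that the number $\nu$ in Theorem 3 cannot be reduced.

**Theorem 4.** *Let $n\ge3$, $1\le d\le n-1$ and $\nu=n+1-\max\{2,d\}$. There is a closed convex set $C\subset\mathbb R^n$ with $0\in\operatorname{int}C$ and $\dim C^\infty=d$ such that*

1. *every representation by fewer than $\nu$ sets satisfies (10), and*
2. *some representation by $\nu$ sets is not linearly regular.*

*Proof.* Put $m=\nu-1\ge1$, so that $n-m=\max\{2,d\}$. Let $\phi(t)=t$ if $d=1$, and $\phi(t)=t_+$ if $d\ge2$. On $\mathbb R^{n-m}$ define
$$h(x)=\sqrt{1+x_1^2+\phi(x_2)^2}-x_1-1 .$$
This is a smoothed variant of the function in [3, Remark 13]. It is convex and continuously differentiable, and $h(0)=0$. Set
$$C=\{(y,x)\in\mathbb R^m\times\mathbb R^{n-m}\mid\|y\|+h(x)\le1\}.$$
Then $0\in\operatorname{int}C$, and $C^\infty=\{(0,x)\mid x_1\ge0,\ \phi(x_2)=0\}$ has dimension $d$.

1. At a boundary point of $C$, the normal cone is generated by the subdifferential of $\|y\|+h(x)$ [11, Corollary 23.7.1]. If $y\ne0$, this cone is a ray, so $F(y,x)$ is a point. If $y=0$, then $\langle\nabla h(x),x\rangle\ge h(x)-h(0)=1$, and
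$$F(0,x)=\langle\nabla h(x),x\rangle^{-1}\{(v,\nabla h(x))\mid v\in\mathbb R^m,\ \|v\|\le1\}$$
is an $m$-dimensional ball. Lemma 2 applies.

2. Let $w_0,\dots,w_m$ be unit vectors forming a regular simplex centered at the origin of $\mathbb R^m$. For some $c>0$, the caps $Z_i=\{v\mid\|v\|=1,\ \langle v,w_i\rangle\ge c\}$ cover the unit sphere. Hence the $\nu$ sets
$$C_i=\{(y,x)\mid\langle v,y\rangle+h(x)\le1\text{ for all }v\in Z_i\},\qquad i=0,\dots,m,$$
represent $C$.

For $t>0$, the point $x^t=(t,\sqrt{6t+8},0,\dots,0)$ has $h(x^t)=2$. So $(-w_i/c,x^t)\in C_i$, and $\operatorname{dist}((0,x^t)\mid C_i)\le1/c$ for all $i$ and $t$. However, every $(y,x)\in C$ satisfies $h(x)\le1$, and therefore $x_2\le\sqrt{4x_1+3}$. It follows that $\operatorname{dist}((0,x^t)\mid C)\to\infty$ as $t\to\infty$. □

**Corollary 1.** *In $\mathbb R^n$ with $n\ge3$,*
$$\mathcal G_1\supsetneq\mathcal G_2\supsetneq\dots\supsetneq\mathcal G_{n-1}=\mathcal G_\infty .$$

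*Proof.* The equality follows from Theorems 2 and 3. For $1\le N\le n-2$, Theorem 4 with $d=n-N$ gives a set in $\mathcal G_N\setminus\mathcal G_{N+1}$. □

*Remark 7.* In an infinite-dimensional Hilbert space, every inclusion $\mathcal G_N\supset\mathcal G_{N+1}$ is strict. Indeed, one may add to a set from Theorem 4 the orthogonal complement of $\mathbb R^n$. Every closed convex superset of the resulting cylinder is again such a cylinder.

Theorem 3 contains a uniform boundedness principle: if $N\ge\nu$ and all representations by $N$ sets are linearly regular, then they share a positive modulus. In particular, this holds for pairs when $n\le3$. It fails for pairs in the next dimension.

**Theorem 5.** *There is a closed convex semialgebraic set $C\subset\mathbb R^4$ with $0\in\operatorname{int}C$ such that every representation of $C$ by two sets is linearly regular, while the infimum of their moduli is zero.*

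*Proof.* We construct the polar $K$ from a family of discs, any two of which touch, by opening a small gap in some of the boundary circles.

*The construction.* Let $\mathbb T$ be the unit circle and $\mathbb D$ the closed unit disc in $\mathbb R^2$. Regard
$$p=1+\xi_1\cos\theta+\xi_2\sin\theta+\xi_3\cos2\theta+\xi_4\sin2\theta$$
as a function of $z=(\cos\theta,\sin\theta)\in\mathbb T$. Identify $p$ with $(\xi_1+1,\xi_2,\xi_3,\xi_4)\in\mathbb R^4$. The origin is then the function $o=1-\cos\theta$.

The nonnegative functions $p$ form a compact convex set $P$. Its boundary is the union of the faces $P_a=\{p\in P\mid p(a)=0\}$, $a\in\mathbb T$. Factoring out the double zero at $a$ shows that the formula
$$\Phi_a(q)(z)=\frac{(1-\langle a,z\rangle)(1-\langle q,z\rangle)}{1+\frac12\langle a,q\rangle}$$
defines a bijection $\Phi_a:\mathbb D\to P_a$. This map is linear-fractional in $q$, so it carries convex hulls to convex hulls.

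For $a,b\in\mathbb T$, the point $\Phi_a(b)=\Phi_b(a)$ is extreme in $P$ and vanishes only at $a$ and $b$. The second harmonic of $\Phi_a(q)$ has amplitude $\frac12\|q\|/(1+\frac12\langle a,q\rangle)$. Therefore
$$\|\Phi_a(q)\|\ge\|q\|/3.\tag{11}$$

Let $\omega(t)=(1+t^2)^{-1}(1-t^2,2t)$ and $a_0=\omega(0)$, so that $o=\Phi_{a_0}(0)$. The set
$$R=\{(\omega(t),\omega(s))\mid t^2<s,\ s^2<t\}$$
is open in $\mathbb T^2$ and symmetric. Put
$$E=\{\Phi_a(b)\mid(a,b)\in\mathbb T^2\setminus R\},\qquad K=\operatorname{co}E,\qquad C=K^\circ .$$
These sets are semialgebraic. The set $E$ is compact and is the set of extreme points of $K$. Moreover,
$$E\cap P_a=\Phi_a(\mathbb T\setminus J_a),$$
where the gap $J_a$ is the open arc $\omega((t^2,\sqrt t))$ if $a=\omega(t)$ with $0<t<1$, and is empty otherwise.

Each gap lies in the quarter circle $\omega([0,1])$. Hence $K$ contains $\Phi_a(q)$ whenever $\|q\|\le1/2$. In particular, $K$ contains $o$ and the constant function $1=\frac12(\Phi_a(0)+\Phi_{-a}(0))$. Thus $K=C^\circ$ and $0\in\operatorname{int}C$, in agreement with the notation of Section 4.

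The only pair $(a,q)$ with $\Phi_a(q)=o$ is $(a_0,0)$. By compactness, boundary points of $P$ near $o$ have the form $\Phi_a(q)$ with $(a,q)$ near $(a_0,0)$, and so they belong to $K$. Any $p\in P$ near $o$ is a convex combination of the constant $1$ and the point $(p-\min p)/(1-\min p)$, which is a boundary point of $P$ near $o$. Hence $K$ and $P$ coincide near $o$. Since $\Gamma\subset\operatorname{bdry}K$, we conclude:
$$\text{points of }\Gamma\text{ tending to }o\text{ have the form }\Phi_a(q)\text{ with }(a,q)\to(a_0,0).\tag{12}$$

*Every pair is linearly regular.* Let $K_1,K_2$ be the polars of a representing pair. By Lemma 1 and (6), it suffices to show that $K_1\cup K_2$ contains all points of $\Gamma$ sufficiently close to $o$.

Suppose that $u=\Phi_a(q)\notin K_1\cup K_2$, with $(a,q)$ close to $(a_0,0)$. Say that $b\in\mathbb T\setminus J_a$ has *color* $i$ if $\Phi_a(b)\in K_i$. By (5), the two color classes are closed sets covering $\mathbb T\setminus J_a$.

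For $b\in\mathbb T$, let $b^*$ be the other end of the chord from $b$ through $q$. Since $u\notin K_1\cup K_2$, the points $b$ and $b^*$ cannot share a color. So each point $b$ of $Y=\mathbb T\setminus(J_a\cup J_a^*)$ has exactly one color, and $b^*$ has the other. The color is then constant on each connected component of $Y$.

It follows that $J_a$ is nonempty, so $a=\omega(t)$ for a small $t>0$. The arc $J_a^*$ lies near $-a_0$. Thus $Y$ consists of two closed arcs, one containing $\omega([0,t^2])$ and the other containing $\omega([\sqrt t,1])$. The involution $b\mapsto b^*$ is continuous and has no fixed point, so it interchanges these arcs. Hence there is $\chi\in\{1,2\}$ such that
$$\Phi_{\omega(t)}(\omega(s))\in
\begin{cases}K_\chi\setminus K_{3-\chi},&0\le s\le t^2,\\ K_{3-\chi}\setminus K_\chi,&\sqrt t\le s\le1.\end{cases}\tag{13}$$

Suppose that $\Gamma\setminus(K_1\cup K_2)$ accumulates at $o$. By (12), statement (13) then holds for arbitrarily small $t>0$. Choose three such values $t_1,t_2,t_3$ with $t_2\le t_1^2$ and $t_3\le t_2^2$, and let $\chi_1,\chi_2,\chi_3$ be the corresponding indices.

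For $i<j$, consider the point $\Phi_{\omega(t_i)}(\omega(t_j))=\Phi_{\omega(t_j)}(\omega(t_i))$. By (13) for $t_i$, it lies in $K_{\chi_i}$. By (13) for $t_j$, it does not lie in $K_{\chi_j}$. So $\chi_1,\chi_2,\chi_3$ are three distinct elements of $\{1,2\}$, which is impossible.

*There is no common modulus.* Fix $a=\omega(t)$ with $0<t<1$. The gap $J_a$ has length $2\eta$, where $\eta=\arctan\sqrt t-\arctan t^2$. Cut $\mathbb T\setminus J_a$ at its midpoint into closed arcs $A_1,A_2$ of length $\pi-\eta$. For $i=1,2$, put $B_i=\Phi_a(A_i)$ and
$$E_i=\{e\in E\mid\operatorname{dist}(e\mid B_i)\le\operatorname{dist}(e\mid B_{3-i})\},\qquad K_i=\operatorname{co}(\{o\}\cup E_i).$$
By (5), the polars of $K_1$ and $K_2$ represent $C$.

We have $E_i\cap P_a=B_i$ and $o\notin P_a$. As $P_a$ is a face of $P$, this gives $K_i\cap P_a=\Phi_a(\operatorname{co}A_i)$. Every point of $\operatorname{co}A_i$ has norm at least $\sin(\eta/2)$. By (11), every point of $K_i\cap P_a$ has norm at least $\frac13\sin(\eta/2)$.

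Now let $u=\Phi_a(0)$, so that $0<\|u\|=\|a-a_0\|\le2t$. Let $S=K_1\cup K_2$. A decomposition in the definition of $c_S(u)$ reads, as an identity between functions,
$$u=\sum_j\lambda_js_j+\Big(1-\sum_j\lambda_j\Big)o .$$
Evaluating at $a$ shows that $\sum_j\lambda_j=1$ and that every $s_j$ lies in $P_a$. Hence $c_S(u)\ge\frac13\sin(\eta/2)$. By Lemma 1, the modulus of this pair is at most $6t/\sin(\eta/2)$. Since $\eta/\sqrt t\to1$, this bound tends to zero as $t\downarrow0$. □

*Remark 8.* The set in Theorem 5 has $\alpha(E)=0$. By Theorem 3, it therefore has a representation by three sets that is not linearly regular.

For $2\le N<\nu$, we give no criterion for membership in $\mathcal G_N$ beyond the covering condition that follows from (5) and Lemma 1. Theorem 5 shows that in this range the existence of a common modulus is not such a criterion.
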